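# A Short Proof for an Occupancy Problem in Power Law Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A log-log plot of power law data is usually cut off before its first zero count. For $n$ independent observations from $f(x)=cx^{-\beta}$, $x=1,2,\dots$, with $\beta>1$ fixed, Abramson and Berg showed that no count up to $y_n$ is zero, with probability tending to one, whenever $y_ne^{-ncy_n^{-\beta}}\to0$. Their proof poissonizes the sample size and then depoissonizes. We prove the full theorem in one line with the classical coupon collector union bound, which shows that the expression in the hypothesis is itself an upper bound on the probability of failure. A substitution then gives an explicit cutoff that is valid for every $\beta>1$ and has the best possible constant.

## 1. Introduction

The exponent of a power law is often estimated by regressing log counts on log values. A zero count has no logarithm, so one wants to know how far to the right the plot extends before the first zero appears.

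In the model of [Abramson and Berg 09], the observations $X_1,\dots,X_n$ are independent with common mass function

$$f(x)=cx^{-\beta},\qquad x=1,2,\dots,$$

where $\beta>1$ and $c=1/\zeta(\beta)$. The count in cell $x$ and the first empty cell are

$$H_n(x)=\sum_{i=1}^n 1[X_i=x],\qquad M_n=\min\{x\ge1:H_n(x)=0\}.$$

The main result of that paper, its Theorem 3.1, gives a growth condition on a deterministic cutoff $y_n$ under which $\Pr[M_n>y_n]\to1$. The proof there makes the counts independent by taking a Poisson sample size. It estimates the logarithm of the resulting product by the sum $\sum_{x\le y_n}e^{-nf(x)}$ and compares that sum with an integral. It then returns to a fixed sample size through a Poisson deviation estimate and an inversion of $n\mapsto n+n^{1/2+\delta}$. Our observation is that the same sum bounds the probability of failure directly, at the fixed sample size, so none of these steps is needed.

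The device we use is not new: it is the union bound from the textbook treatment of the coupon collector's problem [Motwani and Raghavan 95, Section 3.6]. The closest result we know in a power law setting is [Yao et al. 17, Theorem 3.1]. It allows positive regularly varying mass functions, and in the present model says that all cells up to $n^a$ are occupied with probability tending to one when $a<1/\beta$. As we recall it, its proof also uses a union bound, together with Potter's bounds. That statement does not reach the cutoffs of order $(n/\log n)^{1/\beta}$ that the Abramson–Berg theorem allows.

The first empty cell was studied earlier in [Csáki and Földes 76]. For power laws, a Poisson limit for the positions of the first empty cells is given in [Robert and Simatos 09, Proposition 4], based on a Chen–Stein argument in [Simatos et al. 08]. We therefore claim no novelty for the location of the first empty cell. Our contribution is the short derivation of the Abramson–Berg theorem under its exact hypothesis, which we have not found in the literature.

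Section 2 contains the entire proof. Sections 3 and 4 are supplements on explicit cutoffs. None of the arguments depends on the works cited above.

## 2. The Main Theorem

The second assertion below is the theorem of Abramson and Berg, and the first is a finite-sample form of it.

**Theorem 2.1.** *Fix $\beta>1$, let $X_1,X_2,\dots$ be independent with mass function $f(x)=cx^{-\beta}$ on the positive integers, and let $M_n$ be the least positive integer absent from $X_1,\dots,X_n$. For every $n\ge1$ and every real $y>0$,*

$$\Pr[M_n\le y]\le ye^{-ncy^{-\beta}}. \tag{2.1}$$

*In particular, $\Pr[M_n>y_n]\to1$ for every positive sequence $y_n$ such that*

$$y_ne^{-ncy_n^{-\beta}}\longrightarrow0\qquad(n\to\infty). \tag{2.2}$$

**Remark 2.2.** The $y_n$ need not be integers, be monotone, or tend to infinity. Positivity serves only to give $y_n^{-\beta}$ a meaning, since $M_n\ge1$ always.

**Proof.** If $M_n\le y$, then some positive integer $x\le y$ is missed by all $n$ observations. There are at most $y$ such integers. By independence and the inequality $1-u\le e^{-u}$, each is missed with probability $(1-cx^{-\beta})^n\le e^{-ncx^{-\beta}}\le e^{-ncy^{-\beta}}$. Hence

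$$\Pr[M_n\le y]\;\le\;\sum_{1\le x\le y}\bigl(1-cx^{-\beta}\bigr)^n\;\le\;ye^{-ncy^{-\beta}}.$$

Taking $y=y_n$ gives the second assertion. □

## 3. An Explicit Growth Condition for Every Exponent

Abramson and Berg give two explicit conditions that imply (2.2):

$$
\begin{aligned}
1<\beta<1.84:&\quad y_n=o\Bigl(\bigl(n/(\log n)^{1+\delta}\bigr)^{1/\beta}\Bigr)\quad\text{for some }\delta>0,\\
\beta\ge1.84:&\quad y_n=o\Bigl((n/\log n)^{1/\beta}\Bigr).
\end{aligned}
$$

They reach the value $1.84$ through the Laurent expansion of $\zeta$ and bounds on the Stieltjes constants. A single weaker condition suffices for all $\beta>1$, and it requires no estimate of $\zeta$.

For $n\ge2$ put

$$t_n=\left(\frac{\beta cn}{\log n}\right)^{1/\beta},\qquad\text{so that}\qquad nct_n^{-\beta}=\frac{\log n}{\beta}.$$

Both factors of $ye^{-ncy^{-\beta}}$ increase with $y$. Thus, if $0<y_n\le t_n$ for all large $n$, then for those $n$,

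$$\Pr[M_n\le y_n]\le y_ne^{-ncy_n^{-\beta}}\le t_nn^{-1/\beta}=\left(\frac{\beta c}{\log n}\right)^{1/\beta}\longrightarrow0. \tag{3.1}$$

Each of the two earlier conditions implies $y_n=o(t_n)$, so both are covered.

The cutoff $t_n$ also discards little data. The fraction of observations exceeding it has expectation $\sum_{x>t_n}f(x)$, which tends to zero because $t_n\to\infty$. By Markov's inequality, that fraction tends to zero in probability.

## 4. A Proof That the Constant in the Explicit Condition Is Sharp

It remains to justify the claim that $t_n$ cannot be replaced by a larger constant multiple. We use the standard second moment method to show that

$$\Pr[M_n>bt_n]\longrightarrow0\qquad\text{for every fixed }b>1. \tag{4.1}$$

Fix $a$ with $1<a<b$, and let $Z_n$ be the number of empty cells in $(at_n,bt_n]$. For distinct cells $x$ and $x'$,

$$\Pr[H_n(x)=H_n(x')=0]=\bigl(1-f(x)-f(x')\bigr)^n\le\bigl(1-f(x)\bigr)^n\bigl(1-f(x')\bigr)^n.$$

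So $Z_n$ is a sum of indicators with nonpositive covariances, and $\operatorname{var}Z_n\le\mathrm E Z_n$. Once $n$ is large enough that the interval contains an integer, Chebyshev's inequality gives

$$\Pr[M_n>bt_n]\le\Pr[Z_n=0]\le\frac{\operatorname{var}Z_n}{(\mathrm EZ_n)^2}\le\frac1{\mathrm EZ_n}.$$

The interval contains at least $(b-a)t_n-1$ integers, and each of them satisfies

$$f(x)\le p_n:=c(at_n)^{-\beta}=\frac{a^{-\beta}\log n}{\beta n}.$$

Since $np_n^2\to0$, we have $(1-p_n)^n\sim e^{-np_n}=n^{-a^{-\beta}/\beta}$. Therefore, for large $n$,

$$\mathrm EZ_n\ge\bigl((b-a)t_n-1\bigr)(1-p_n)^n\sim(b-a)\left(\frac{\beta c}{\log n}\right)^{1/\beta}n^{(1-a^{-\beta})/\beta}.$$

The right side tends to infinity because $a>1$, which proves (4.1). Together, (3.1) and (4.1) show that $M_n/t_n\to1$ in probability.

## References

[Abramson and Berg 09] I. Abramson and A. Berg. "An Occupancy Problem Arising in Power Law Fitting." *Internet Mathematics* 6:1 (2009), 19–28.

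[Csáki and Földes 76] E. Csáki and A. Földes. "On the First Empty Cell." *Studia Sci. Math. Hungar.* 11 (1976), 373–382.

[Motwani and Raghavan 95] R. Motwani and P. Raghavan. *Randomized Algorithms.* Cambridge: Cambridge University Press, 1995.

[Robert and Simatos 09] P. Robert and F. Simatos. "Occupancy Schemes Associated to Yule Processes." *Advances in Applied Probability* 41:2 (2009), 600–622. Numbering as in arXiv:0810.3079.

[Simatos et al. 08] F. Simatos, P. Robert, and F. Guillemin. "A Queueing System for Modeling a File Sharing Principle." In *Proceedings of ACM SIGMETRICS*, 2008.

[Yao et al. 17] D. Yao, P. van der Hoorn, and N. Litvak. "Average Nearest Neighbor Degrees in Scale-Free Networks." arXiv:1704.05707, 2017.
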